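\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title{On the left tails of the path length and the Wiener index\\ of random linear recursive trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probability that the internal path length or the Wiener index of a random linear recursive tree with parameter $\beta\ge0$ is atypically small.
For $\beta>0$ we find an asymptotic equivalent of this probability whenever both the prescribed average depth and its distance below the typical value tend to infinity.
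The limit laws have left tails of Gumbel type, with a constant asymptotic ratio, and we determine the root degree and the largest branch of the conditioned tree.
For the random recursive tree ($\beta=0$) both limit laws have the left tail $\exp(-e^{x+\log^*x+O(1)})$, where $\log^*$ is the iterated logarithm.
In this case we obtain sharp logarithmic asymptotics for both parameters, and an asymptotic equivalent for the limit law of the path length.
The two cases correspond to blow-up and global existence in one delay differential equation.
\end{abstract}

\section{Introduction}
The distances in a tree are commonly summarized by two parameters of sum type.
Let the nodes be $1,\ldots,n$, let $1$ be the root, and let $s_v$ be the size of the subtree rooted at $v$.
The internal path length (the sum of all depths) and the Wiener index (the sum of all pairwise distances) are
\[
P_n=\sum_{v=2}^n s_v\qquad\text{and}\qquad W_n=\sum_{v=2}^n s_v(n-s_v).
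\]
We consider them for the random linear recursive tree $T_n$ of \citet{pittel}.
In this tree each new node chooses its parent $u$ with probability proportional to $1+\beta\deg(u)$, where $\deg(u)$ counts the children of $u$ and $\beta\ge0$ is a fixed real number.
For $\beta=0$ this is the random recursive tree.
For $\beta>0$ it is a preferential attachment tree, and $\beta=1$ gives the plane oriented recursive tree.
With $\alpha:=1/(1+\beta)$, the variables
\[
X_n:=\frac{P_n}{n}-\alpha\log n\qquad\text{and}\qquad Y_n:=\frac{W_n}{n^2}-\alpha\log n
\]
converge to limits $X$ and $Y$; see \citet{mahmoud}, \citet{df}, \citet{neininger}, \citet{mr}, \citet{sulzbach} and \citet{janson19}.

Large deviations of such parameters were studied for binary search trees by \citet{mh} and \citet{an}.
For linear recursive trees with integer $\beta$, \citet{munsonius} gave upper bounds of the form $\exp(-ct\log n\log\log n)$ for the probability of a relative deviation $t$ from the mean in either direction.
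For the Wiener index he also gave a lower bound of this form for the two-sided event.
That bound comes from trees with large distances, so it leaves the order of the left tails open.

In this paper we determine the left tails.
They are governed by the problem
\begin{equation}\label{dde}
\begin{gathered}
G'(y)=\alpha\,G(y)^{1+\beta}\,G(y-1),\\
G(y)^{-1/\alpha}=|y|-\alpha\log|y|+1-\alpha+o(1)\qquad(y\to-\infty).
\end{gathered}
\end{equation}
By Lemma \ref{limit} it has exactly one maximal positive solution $G$, defined on an interval $(-\infty,y_*)$, and $y_*$ is finite if and only if $\beta>0$.
For finite $n$ we also need the power series $F$ determined, for $\theta>0$, by
\begin{equation}\label{panto}
F'(z)=\alpha e^{-\theta}F(z)^{1+\beta}F(e^{-\theta}z),\qquad F(0)=1 .
\end{equation}
Let $\rho(\theta)$ be its radius of convergence.
For $\beta>0$ we put
\begin{align*}
I(\ell)&:=\sup_{\theta>0}\big(\log\rho(\theta)-\theta\ell\big),&\lambda_x&:=e^{(1+\beta)(x+y_*)-1},\\
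m&:=(1-\alpha)G(y_*-1),&A&:=\frac{\Gamma(\alpha)}{\Gamma(1/\beta)\,m^{1/\beta}\sqrt{2\pi\alpha}} .
\end{align*}

\begin{theorem}\label{thm-pa}
Let $\beta>0$, and let $\kappa\in(0,\infty)$ be the constant in \eqref{kappa}.
\begin{enumerate}
\item[(a)] If $x=x_n\to\infty$ and $\ell:=\alpha\log n-x\to\infty$, then $nI(\ell)\sim\alpha\lambda_x$ and
\[
\PP(X_n\le-x)\sim e^{-\kappa}\,\PP(Y_n\le-x)\sim A\,\lambda_x^{\alpha/\beta-1/2}\,e^{-nI(\ell)} .
\]
\item[(b)] As $x\to\infty$,
\[
\PP(X\le-x)\sim e^{-\kappa}\,\PP(Y\le-x)\sim A\,\lambda_x^{\alpha/\beta-1/2}\,e^{-\alpha\lambda_x}.
\]
\end{enumerate}
\end{theorem}

For plane oriented recursive trees, part (b) reads $\PP(X\le-x)\sim m^{-1}\exp(-\frac12e^{2(x+y_*)-1})$.

We call the subtrees rooted at the children of the root the \emph{branches}.
For $\beta>0$ there are typically of order $n^{1-\alpha}$ branches, and the largest has size of order $n$.
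The next result shows how the rare event changes this.

\begin{theorem}\label{thm-shape}
Under the assumptions of Theorem \ref{thm-pa}(a), condition $T_n$ either on $\{X_n\le-x\}$ or on $\{Y_n\le-x\}$.
Then the root degree $D_n$ and the size $J_n$ of the largest branch satisfy, in probability,
\[
\frac{D_n}{n^{1-\alpha}e^{x}}\to\frac{e^{y_*-\alpha}}{m}\qquad\text{and}\qquad\frac{\lambda_xJ_n}{n\log\lambda_x}\to1 .
\]
\end{theorem}

For $\beta=0$ the function $G$ does not blow up but grows like a tower of exponentials, and the tails take a different form.
Let $\log^*x$ be the number of times the logarithm has to be applied to $x$ to reach a value of at most $1$.

\begin{theorem}\label{thm-rrt}
Let $\beta=0$ and let $L$ be the inverse function of $G$. Then $L(x)=\log^*x+O(1)$ as $x\to\infty$, and the following holds.
\begin{enumerate}
\item[(a)] If $x=x_n\to\infty$ and $\log n-\log^*n-x\to\infty$, then
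\[
-\log\PP(X_n\le-x)\sim-\log\PP(Y_n\le-x)\sim e^{x+L(x)+1}.
\]
The same asymptotics hold for $X$ and $Y$ as $x\to\infty$.
\item[(b)] If $x=\log G(y)-y$ and $y\to\infty$, which covers all large $x$, then
\[
\PP(X\le-x)\sim\frac{G(y+1)}{2\pi\,G(y)\sqrt{G(y-1)}}\;e^{-G(y)} .
\]
\end{enumerate}
\end{theorem}

For the relative deviations considered by \citet{munsonius} we obtain stretched exponential decay.

\begin{corollary}\label{cor}
For fixed $0<t<1$ and $n\to\infty$,
\[
-\log\PP\big(P_n\le(1-t)\E[P_n]\big)\sim
\begin{cases}
\alpha\,e^{(1+\beta)(y_*-(1-t)\E[X])-1}\,n^t,&\text{if }\beta>0,\\[1ex]
e^{-(1-t)\E[X]}\,n^te^{L(n)},&\text{if }\beta=0 .
\end{cases}
\]
The same holds with $W_n$ and $Y$ in place of $P_n$ and $X$.
\end{corollary}

We do not treat the extreme range in which $\alpha\log n-x$ stays bounded or, for $\beta=0$, is at most $\log^*n+O(1)$.

The closest earlier results concern Quicksort and the height.
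\citet{ks} predicted a doubly exponential left tail for the Quicksort limit law by a formal analysis of its Laplace transform.
\citet{janson15} proved doubly exponential upper and lower bounds for that law, and \citet{fh} obtained versions for finite $n$.
For the height of the random recursive tree, \citet{cm} showed that the exponent of the lower deviations contains an unbounded factor that grows more slowly than every fixed iterate of the logarithm.
They suggested that this factor is a function of $\log^*n$.
Theorem \ref{thm-rrt} identifies a factor of this kind for the path length and the Wiener index.
Our proofs use the generating functions of \citet{bfs}, the contour of \citet{fo}, and the tilting method of \citet{br}.

The paper is arranged as follows.
Section \ref{sec-2} derives \eqref{dde} from the Laplace transforms, for all $\beta\ge0$.
Section \ref{sec-3} contains the proofs of Theorems \ref{thm-pa} and \ref{thm-shape}, and Section \ref{sec-4} those of Theorem \ref{thm-rrt} and Corollary \ref{cor}.

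By $c$ and $C$ we denote positive constants that may depend on $\beta$ and may change from line to line.
We write $f\asymp g$ if $cg\le f\le Cg$, and $[z^j]$ for the extraction of a coefficient.
The parameter $\theta>0$ is small unless stated otherwise.
Whenever an index $k$ occurs, we abbreviate
\[
\sigma:=\theta k .
\]

\section{Laplace transforms for general $\beta$}\label{sec-2}
We use three facts from \citet[Theorem 1, (1) and (11)]{sulzbach}.
The sequence $M_k:=(P_k-\E[P_k])/(k-1+\alpha)$ is an $L^2$-bounded martingale.
We have $\E[P_{k+1}-P_k]=\alpha\log k+O(1)$.
Finally, $\E[X_k]\to\E[X]=-\alpha(1+\psi(\alpha))$, where $\psi$ is the digamma function.
Since $M_3$ is not constant, neither is $X$.

Let $\Phi(u):=(1-\beta u)^{-1/\beta}$, read as $e^u$ for $\beta=0$ and as $\infty$ for $\beta u\ge1$, and let
\[
p_k:=\frac{\Gamma(k-1+\alpha)}{\Gamma(\alpha)(k-1)!}\sim\frac{k^{\alpha-1}}{\Gamma(\alpha)} .
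\]
The tree $T_k$ equals a given increasing tree with probability $\frac{\alpha^{k-1}}{(k-1)!\,p_k}\prod_u\Phi^{(\deg u)}(0)$.
In particular, given their sizes, the branches are independent linear recursive trees.
For $h:\N\to[0,\infty)$ put $f_k[h]:=p_k\E[\prod_{v=2}^kh(s_v)]$, with subtree sizes taken in $T_k$.
Decomposing at the root as in \citet{bfs} gives
\begin{equation}\label{gf}
\sum_{k\ge1}f_k[h]z^{k-1}=\Phi\Big(\alpha\sum_{k\ge1}h(k)f_k[h]\frac{z^k}{k}\Big).
\end{equation}
This holds for formal power series, and in $[0,\infty]$ for every $z\ge0$.
The $k$-th term of the inner sum accounts for the branches of size $k$.

For $h(s)=e^{-\theta s}$ we write $f_k=p_k\E[e^{-\theta P_k}]$, and we write \eqref{gf} as $F=\Phi(B)$.
Since $\Phi'=\Phi^{1+\beta}$, this $F$ solves \eqref{panto}.
For
\[
h_\lambda(s):=\exp\big(-\theta s+(\theta s)^2/\lambda\big)
\]
we write $f_k^\lambda:=f_k[h_\lambda]$. If $\lambda=n\theta$, then $f_n^\lambda=p_n\E[e^{-\theta W_n/n}]$.

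We rescale by
\[
z=z_\theta(y):=\exp\big(\theta y+\alpha\theta\log(1/\theta)\big),\qquad G_\theta(y):=\theta^\alpha zF(z)=\theta^\alpha\sum_{k\ge1}f_kz^k .
\]
Then
\begin{equation}\label{scaled}
f_kz^k=p_k\,e^{\sigma y}\sigma^{-\alpha\sigma}\,\E[e^{-\sigma X_k}],
\end{equation}
and \eqref{panto} becomes
\begin{equation}\label{dde-theta}
G_\theta'(y)=\theta G_\theta(y)+\alpha z^{-\beta}G_\theta(y)^{1+\beta}G_\theta(y-1).
\end{equation}

\begin{lemma}\label{apriori}
For small $\theta$ we have $G_\theta(-14)\le2$.
\end{lemma}

\begin{proof}
The series $B$ has radius of convergence $e^\theta\rho$, where $\rho=\rho(\theta)\ge1$.
Hence $F=\Phi(B)$ implies $F(z)\to\infty$ as $z\uparrow\rho$.
So $V:=F^{-1/\alpha}$ decreases from $1$ to $0$ on $[0,\rho)$, and by \eqref{panto}
\[
-V'=e^{-\theta}(1+\xi)^{-\alpha}\le1,\qquad\text{where }\xi(z):=\frac{V(e^{-\theta}z)}{V(z)}-1\ge0 .
\]
Define $z_1$ by $V(z_1)=\theta$. It suffices to show $z_1\ge z_\theta(-14)$, and we may assume $z_1\le2$.
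For $z\le z_1$ we have $z\ge1-V$ and $\xi\le2\theta/V$, so $-V'\ge1-3\theta/V$.
Integrating this over $[e^{-\theta}z,z]$ and using that $V$ decreases, we get $V\xi\ge(\theta-\theta^2)(1-V)-6\theta^2/V$.
Thus $\xi\ge\theta/V-\theta-7\theta^2/V^2$, and
\[
-\frac1{V'}\ge1+\alpha\xi-\xi^2\ge1+\frac{\alpha\theta}V-\theta-\frac{11\theta^2}{V^2}.
\]
Integration with respect to $V$ over $[\theta,1]$ gives $z_1\ge1+\alpha\theta\log(1/\theta)-13\theta$.
This exceeds $z_\theta(-14)$ for small $\theta$.
\end{proof}

Let $R_k:=X_k-Y_k=\sum_{v=2}^k(s_v/k)^2$ and $R:=X-Y$.

\begin{lemma}\label{moments}
We have $\sup_k\E[e^{-tX_k}]<\infty$ for all $t>0$, $\sup_k\E[e^{cR_k}]<\infty$ for some $c>0$, and $R_k\to R$ in $L^1$.
For $j\ge k$ and $z=z_\theta(y)$,
\begin{equation}\label{mono}
\frac{f_jz^j}{p_j}\ge\frac{f_kz^k}{p_k}\exp\Big(\theta(j-k)\big(y-\alpha\log(\theta j)-C\big)\Big).
\end{equation}
For each $\sigma_0$ there is $C(\sigma_0)$ such that, for $\sigma\le\sigma_0$ and $\lambda\ge C(\sigma_0)$,
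\begin{equation}\label{perturb}
1\le\frac{h_\lambda(k)f_k^\lambda}{e^{-\sigma}f_k}=\frac{\E[e^{-\sigma X_k+\sigma^2(1+R_k)/\lambda}]}{\E[e^{-\sigma X_k}]}\le1+C(\sigma_0)\frac{\sigma^2}\lambda .
\end{equation}
\end{lemma}

\begin{proof}
As $M_k$ is a centered martingale, $\E[e^{-tM_k}]$ is nondecreasing in $k$ and in $t\ge0$.
Therefore $\E[e^{-\theta(P_k-\E[P_k])}]$ is nondecreasing in $k$.
Together with $\E[P_j-P_k]\le(j-k)(\alpha\log j+C)$ this gives \eqref{mono}.

Fix $t\ge1$. The sum of the $p_k$ with $t\le\sigma\le2t$ is at least $c\theta^{-\alpha}$.
By Lemma \ref{apriori} and \eqref{scaled}, one of these $k$ satisfies $\E[e^{-\sigma X_k}]\le C(t)$, and hence $\E[e^{-tM_k/2}]\le C'(t)$.
Letting $\theta\to0$ yields this bound for arbitrarily large $k$, and so for all $k$.
The first claim follows.

For $v\ge2$ the process $(s_v-1+\alpha)/(k-1+\alpha)$, $k\ge v$, is the martingale of a P\'olya urn, with a $\mathrm{Beta}(\alpha,v-1)$ limit.
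So $s_v/k$ converges almost surely, and its $L^i$-norm is at most $\min(1,Ci/v)$ for $i\in\N$.
Summing over $v$ shows that $R_k$ converges in $L^1$ and has $L^i$-norm at most $Ci$.
This gives the exponential moment.

For \eqref{perturb}, use $e^u-1\le ue^u$ and the Cauchy--Schwarz inequality in the numerator, and Jensen's inequality in the denominator.
\end{proof}

\begin{lemma}\label{limit}
Problem \eqref{dde} has a unique maximal positive solution. It is
\[
G(y)=\int_0^\infty e^{sy}g(s)\,ds\quad(y<y_*),\qquad\text{where }g(s):=\frac{s^{\alpha-1-\alpha s}}{\Gamma(\alpha)}\E[e^{-sX}],
\]
and $G_\theta\to G$ locally uniformly on $(-\infty,y_*)$ as $\theta\to0$.
If $\beta=0$, then $F$ is entire and $y_*=\infty$.
If $\beta>0$, then $y_*<\infty$, $\beta B(\rho(\theta))=1$, and $\rho(\theta)=z_\theta(y_\theta)$ with $y_\theta\to y_*$.
\end{lemma}

\begin{proof}
Define $G$ by the integral, and let $y_*\ge-14$ be the supremum of all $y$ with $\limsup_{\theta\to0}G_\theta(y)<\infty$.
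For $y<y'<y_*$, the terms with $\sigma>\sigma_0$ contribute at most $e^{-\sigma_0(y'-y)}G_\theta(y')$ to $G_\theta(y)$.
By \eqref{scaled} and Lemma \ref{moments}, the other terms form a Riemann sum converging to $\int_0^{\sigma_0}e^{sy}g(s)\,ds$.
So $G_\theta\to G$ on $(-\infty,y_*)$, locally uniformly by monotonicity.
The differential equation follows from \eqref{dde-theta}.
As $s\to0$ we have $\Gamma(\alpha)g(s)=s^{\alpha-1}(1-\alpha s\log s-s\E[X]+o(s))$. Hence, as $y\to-\infty$,
\[
G(y)=|y|^{-\alpha}\Big(1+\frac{\alpha}{|y|}\big(\alpha\log|y|-\alpha\psi(1+\alpha)-\E[X]+o(1)\big)\Big).
\]
Since $\alpha\psi(1+\alpha)+\E[X]=1-\alpha$, this is the normalization in \eqref{dde}.

Let $\beta=0$. Then $F=e^B$ gives $\rho\ge e^\theta\rho$, so $F$ is entire.
Moreover $(\log G_\theta)'(y)=\theta+G_\theta(y-1)$, so a bound at $y$ that is uniform in $\theta$ implies one at $y+1$. Thus $y_*=\infty$.

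Let $\beta>0$ and $U_\theta(y):=\theta^{\alpha-1}(1-\beta B(z_\theta(y)))$.
We have $G_\theta(y)<\infty$ if and only if $U_\theta(y)>0$, and then $U_\theta=(G_\theta/z)^{-\beta}$.
Also $U_\theta'(y)=-(1-\alpha)G_\theta(y-1)$.
So $U_\theta$ converges locally uniformly on $(-\infty,y_*+1)$ to a concave, strictly decreasing function $U$, which equals $G^{-\beta}>0$ below $y_*$.
This forces $y_*<\infty$.
If $U(y_*)$ were positive, then $G_\theta$ would stay bounded at some point beyond $y_*$.
Hence $U(y_*)=0$, so $G$ blows up at $y_*$, and the zero $y_\theta$ of $U_\theta$ tends to $y_*$.

Finally, let $G_1,G_2$ be positive solutions of \eqref{dde} and let $\delta>0$.
The normalization gives $G_1(y-\delta)<G_2(y)$ near $-\infty$.
Up to a first point of equality, $\int_{G_1(y-\delta)}^{G_2(y)}u^{-1-\beta}du$ has the positive derivative $\alpha(G_2(y-1)-G_1(y-1-\delta))$.
So there is no such point. Letting $\delta\to0$ and exchanging $G_1$ and $G_2$ proves uniqueness.
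\end{proof}

To pass from Laplace transforms to probabilities we use the following standard lemma; compare \citet{cs}.

\begin{lemma}\label{tauber}
Let $Z$ run through a sequence of real random variables, and let $s\to\infty$ be such that $Z/s$ converges in law to the standard normal distribution.
Assume that for each $t_0$ there is $c>0$ with $|\E[e^{itZ}]|\le e^{-cs^2t^2}+o(1/s)$, uniformly for $|t|\le t_0$.
Then $\E[e^Z\one_{Z\le0}]\sim1/(s\sqrt{2\pi})$.
\end{lemma}

\begin{proof}
Fourier inversion and dominated convergence give $s\sqrt{2\pi}\,\E[f(Z)]\to\int f$ for every continuous integrable $f$ whose Fourier transform has compact support.
Hence $s\sqrt{2\pi}\,\PP(Z\in\cdot\,)$ converges vaguely to Lebesgue measure \citep[Section 10.2]{breiman}.
Esseen's inequality
\begin{equation}\label{esseen}
\sup_u\PP(u\le Z\le u+1)\le C\int_{-1}^1|\E[e^{itZ}]|\,dt
\end{equation}
shows that the range $Z<-u$ contributes $O(e^{-u}/s)$.
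\end{proof}

\section{Left tails for preferential attachment trees}\label{sec-3}
In this section $\beta>0$.
We often use the identities $1/\beta-\alpha=\alpha/\beta$ and $(1-\alpha)(1+1/\beta)=1$.

\subsection{A uniform coefficient estimate}
We call a sequence $(a_k)_{k\ge1}$ \emph{$K$-regular} if
\[
0\le a_k\le Kk^{\alpha-2}e^{-\sigma/K}\quad\text{for all }k,\qquad a_k\ge k^{\alpha-2}/K\quad\text{for }\sigma\le1 .
\]
For such a sequence put $a(z):=\sum_ka_kz^k$, $\mu_a:=a'(1)$ and $\Delta_a:=\theta^{\alpha-1}(a(1)-1)$.
Note that $\mu_a\asymp\theta^{-\alpha}$.

\begin{lemma}\label{coeff}
Let $(a_k)$ be $K$-regular. If $|\Delta_a|$ and $1/(j\theta)$ are sufficiently small, then
\[
[z^j](1-a(z))^{-1/\beta}=\frac{j^{1/\beta-1}}{\Gamma(1/\beta)\mu_a^{1/\beta}}\exp\Big(\frac{j\theta\Delta_a}{\theta^\alpha\mu_a}+O\Big(j\theta\Delta_a^2+\frac1{j\theta}\Big)\Big).
\]
All constants depend only on $K$ and $\beta$.
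\end{lemma}

\begin{proof}
Let $u(w):=1-a(e^w)$. For $\Re w\le\theta/(2K)$ we have $|u'|\le C\theta^{-\alpha}$ and $|u''|\le C\theta^{-1-\alpha}$. Thus
\begin{equation}\label{uprime}
u'(w)=-\mu_a\big(1+O(|w|/\theta)\big)\qquad\text{for }|w|\le\theta/(2K).
\end{equation}
So $u$ has a real zero $\tau=-\theta^{1-\alpha}\Delta_a\mu_a^{-1}(1+O(|\Delta_a|))$.
The sequence $(a_ke^{\tau k})$ is $2K$-regular, has sum $1$, and has mean $\mu_a(1+O(|\Delta_a|))$.
Passing to it multiplies the coefficient by $e^{\tau j}$.
Since $|\Delta_a|\le j\theta\Delta_a^2+1/(j\theta)$, it suffices to treat the case $a(1)=1$.

By \eqref{uprime} there is $\eps\in(0,1/(4K))$ with $|u(w)+\mu_aw|\le\mu_a|w|/2$ for $|w|\le2\eps\theta$.
For $\eps\theta\le|t|\le\pi$,
\[
\Re u(it)=\sum_ka_k(1-\cos kt)\ge ct^2\sum_{k\le\min(1/\theta,\pi/|t|)}k^\alpha\ge c|t|^{1-\alpha}.
\]
By the bound on $u'$, this remains true with $c/2$ at $w=r+it$ for $0\le r\le\delta\theta$, if $\delta\in(0,\eps)$ is a small constant.
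Also $\Re u>0$ for $\Re w<0$.
Hence $u^{-1/\beta}$ continues analytically to the region $\Re w\le\delta\theta$, $|\Im w|\le\pi$, slit along $[0,\delta\theta]$.
It takes equal values on the two horizontal sides, and
\begin{equation}\label{vertical}
|u(\delta\theta+it)|^{-1-1/\beta}\le\frac C{\theta+|t|}\qquad(|t|\le\pi).
\end{equation}

By Cauchy's formula, $j$ times the coefficient equals $\frac1{2\pi i}\int(u^{-1/\beta})'(w)\,e^{-jw}dw$.
The contour consists of the segment $\Re w=\delta\theta$, $|\Im w|\le\pi$, and a loop that follows the slit and encircles $0$ at distance $1/j$.
On the loop we have $(u^{-1/\beta})'=\beta^{-1}\mu_a^{-1/\beta}(-w)^{-1-1/\beta}(1+O(|w|/\theta))$.
By Hankel's formula the loop contributes
\[
\frac{j^{1/\beta}}{\Gamma(1/\beta)\mu_a^{1/\beta}}\Big(1+O\Big(\frac1{j\theta}\Big)\Big)\asymp\theta^{-\alpha}(j\theta)^{1/\beta}.
\]
For the segment choose $p\in(1,2]$ with $p(1-\alpha)<1$.
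The inequalities of H\"older and Hausdorff--Young, together with \eqref{vertical}, bound its contribution by
\[
Ce^{-\delta j\theta}\Big(\sum_k(ka_ke^{\delta\sigma})^p\Big)^{1/p}\Big(\int_{-\pi}^\pi\frac{dt}{(\theta+|t|)^p}\Big)^{1/p}\le Ce^{-\delta j\theta}\,\theta^{1-\alpha-1/p}\,\theta^{1/p-1}.
\]
This equals $C\theta^{-\alpha}e^{-\delta j\theta}$, which is within the stated error.
\end{proof}

\subsection{The Laplace transforms}
Let $\rho=\rho(\theta)$, $\Lambda(\theta):=\log\rho(\theta)$ and
\[
b_k=b_k(\theta):=(1-\alpha)e^{-\sigma}f_k\frac{\rho^k}k,\qquad b_k^\lambda:=(1-\alpha)h_\lambda(k)f_k^\lambda\frac{\rho^k}k\ \ge b_k .
\]
By \eqref{gf}, $f_k\rho^{k-1}=[z^{k-1}](1-b(z))^{-1/\beta}$, and the same relation links $f_k^\lambda$ and $b^\lambda$.
Lemma \ref{limit} gives $b(1)=1$ and $\theta^\alpha\mu_b=(1-\alpha)G_\theta(y_\theta-1)\to m$.

For $\sigma\le1$ we have $b_k\asymp k^{\alpha-2}$, by \eqref{scaled} and Lemma \ref{moments}.
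For $\sigma>1$ take $y=y_*-1/4$ and sum \eqref{mono} over $k\le j\le k+1/\theta$.
This gives $f_kz^k\le C\theta^{1-\alpha}\sigma^\alpha G_\theta(y)\le Ck^{\alpha-1}\sigma$.
Since $e^{-\sigma}\rho^k=z^ke^{-(3/4+o(1))\sigma}$, there is $K\ge4$ such that, for all small $\theta$, the sequence $(b_k)$ is $K$-regular and
\begin{equation}\label{b-bound}
b_k\le\tfrac12Kk^{\alpha-2}e^{-\sigma/2}\qquad\text{for all }k .
\end{equation}
We define
\begin{equation}\label{kappa}
\kappa:=\frac1{\Gamma(\alpha)G(y_*-1)}\int_0^\infty s^{\alpha(1-s)}e^{s(y_*-1)}\,\E\big[(1+R)e^{-sX}\big]\,ds .
\end{equation}

\begin{lemma}\label{laplace}
The constant $\kappa$ is finite. If $\theta\to0$ and $\lambda=n\theta\to\infty$, then
\[
\E[e^{-\theta P_n}]\sim e^{-\kappa}\,\E[e^{-\theta W_n/n}]\sim\frac{\Gamma(\alpha)}{\Gamma(1/\beta)m^{1/\beta}}\,\lambda^{\alpha/\beta}e^{-n\Lambda(\theta)} .
\]
The sequence $\tilde b_k:=b_k^\lambda\one_{k\le n/2}$ is $K$-regular, with $\lambda\Delta_{\tilde b}\to m\kappa$ and $\mu_{\tilde b}\sim\mu_b$.
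Trees with a branch larger than $n/2$ contribute a fraction $O(1/\lambda)$ of $\E[e^{-\theta W_n/n}]$.
\end{lemma}

\begin{proof}
The formula for $\E[e^{-\theta P_n}]=f_n/p_n$ follows from Lemma \ref{coeff} with $a=b$, as $\rho\to1$.

We next show that there is $\lambda_0$ such that, for small $\theta$ and all real $\lambda\ge\lambda_0$,
\begin{equation}\label{boot}
b_k^\lambda\le Kk^{\alpha-2}e^{-\sigma/4}\qquad\text{for }\sigma\le\lambda/2 .
\end{equation}
Let $\sigma_0$ be a large constant.
For $\sigma\le\sigma_0$ and large $\lambda$, \eqref{boot} follows from \eqref{perturb} and \eqref{b-bound}.
Now let $\sigma_0<\sigma\le\lambda/2$, and assume \eqref{boot} for all indices below $k$.
Then $a_i:=b_i^\lambda\one_{i<k}$ is $K$-regular, and $|\Delta_a|\le C'(\sigma_0)/\lambda+Ce^{-\sigma_0/4}$.
Lemma \ref{coeff} gives
\[
f_k^\lambda\rho^{k-1}=[z^{k-1}](1-a(z))^{-1/\beta}\le Ck^{\alpha-1}\sigma^{\alpha/\beta}e^{C|\Delta_a|\sigma},
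\]
where $C$ does not depend on $\sigma_0$.
Since $h_\lambda(k)\le e^{-\sigma/2}$, we obtain \eqref{boot} for $k$, provided that first $\sigma_0$ and then $\lambda_0$ are chosen large.

The expectation in \eqref{perturb} shows that $\lambda(b_k^\lambda-b_k)$ is nonincreasing in $\lambda$.
Apply \eqref{boot} with $\max(\lambda_0,2\sigma)$ in place of $\lambda$ if $\sigma>1$, and \eqref{perturb} otherwise. This yields
\[
0\le\lambda(b_k^\lambda-b_k)\le Ck^{\alpha-2}\sigma^2e^{-\sigma/4}=C\theta^{2-\alpha}\sigma^\alpha e^{-\sigma/4}\qquad(\sigma\le\lambda/2).
\]
From now on let $\lambda=n\theta$. If $\sigma\to s>0$, then by \eqref{scaled}, \eqref{perturb} and Lemma \ref{moments},
\[
\theta^{\alpha-2}\lambda(b_k^\lambda-b_k)\to\frac{1-\alpha}{\Gamma(\alpha)}s^{\alpha(1-s)}e^{s(y_*-1)}\E[(1+R)e^{-sX}].
\]
The $b_k$ with $k>n/2$ are negligible by \eqref{b-bound}.
Dominated convergence gives $\kappa<\infty$, $\lambda\Delta_{\tilde b}\to m\kappa$ and $\mu_{\tilde b}\sim\mu_b$.
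Put $\tilde d_k:=[z^{k-1}](1-\tilde b(z))^{-1/\beta}$.
By Lemma \ref{coeff}, $\tilde d_n\sim e^\kappa f_n\rho^{n-1}$, and $\tilde d_k\asymp\tilde d_n$ for $n/2<k\le n$.

It remains to compare $\tilde d_k$ with $d_k:=f_k^\lambda\rho^{k-1}$.
For $k\le n$ at most one branch is larger than $n/2$, so
\[
d_k=\tilde d_k+\frac1\beta\sum_{n/2<j<k}b_j^\lambda\,[z^{k-1-j}](1-\tilde b(z))^{-1-1/\beta}.
\]
Here $h_\lambda(j)=e^{-\theta j(n-j)/n}\le e^{-\theta(k-1-j)/2}$, and hence $b_j^\lambda\le Cn^{-1}e^{-\theta(k-1-j)/2}d_j$.
Regularity and $\Delta_{\tilde b}\to0$ give $1-\tilde b(e^{-\theta/2})\ge c\theta^{1-\alpha}$. Therefore
\[
0\le d_k-\tilde d_k\le\frac C{n\theta}\max_{n/2<j\le n}d_j .
\]
So the maximum is $O(\tilde d_n)$, and $d_n=\tilde d_n(1+O(1/\lambda))$.
\end{proof}

\begin{lemma}\label{smooth}
The function $\Lambda$ is concave on $(0,\infty)$ and smooth near $0$. As $\theta\to0$,
\[
\Lambda'(\theta)=\alpha\log(1/\theta)+y_*-\alpha+o(1)\qquad\text{and}\qquad\theta\Lambda''(\theta)\to-\alpha .
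\]
\end{lemma}

\begin{proof}
Concavity holds because $\Lambda(\theta)=\liminf_k(-k^{-1}\log\E[e^{-\theta P_k}])$.
By Lemma \ref{limit}, uniformly for $u\in[1/2,2]$,
\begin{equation}\label{eta}
\eta_\theta(u):=\Lambda(u\theta)/\theta-u\alpha\log(1/\theta)\to uy_*-\alpha u\log u .
\end{equation}
Put $\xi_k:=\sigma(X_k+1+\alpha\log\sigma)$ and
\[
\Psi(\eta,u):=(1-\alpha)\theta^{\alpha-1}\sum_k\frac{p_k}k\E[e^{\eta\sigma-u\xi_k}].
\]
At $\eta=\eta_\theta(u)$ the $k$-th term is $\theta^{\alpha-1}b_k(u\theta)$. So $\Psi(\eta_\theta(u),u)$ does not depend on $u$.
At the point $(\eta_\theta(1),1)$ we have $\partial_\eta\Psi=\theta^\alpha\mu_b\to m>0$.

All partial derivatives of orders $i=1,2,3$ at this point are bounded uniformly in $\theta$.
Indeed, for $\sigma\le1$ the inequality $|\xi|^ie^{-\xi}\le C|\xi|(1+e^{-2\xi})$ and Lemma \ref{moments} bound the $k$-th term by $C\theta\sigma^{\alpha-1}(1+|\log\sigma|)$.
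For $\sigma>1$ fix $\eps\in(0,1/4)$ with $|\eta_\theta(1\pm\eps)-\eta_\theta(1)|\le1/8$, and use $|\xi|^i\le C(e^{\eps\xi}+e^{-\eps\xi})$.
By \eqref{b-bound} the $k$-th term is then at most
\[
C\theta^{\alpha-1}\sigma^3e^{\sigma/8}\big(b_k((1+\eps)\theta)+b_k((1-\eps)\theta)\big)\le C\theta\sigma^{1+\alpha}e^{-\sigma/4}.
\]
The same estimate shows that $\Psi$ is finite, and hence smooth, near the point.

By the implicit function theorem, $\Lambda$ is smooth and $\theta^2\Lambda'''(\theta)=\eta_\theta'''(1)=O(1)$.
As this holds for all small $\theta$, the functions $\eta_\theta'''$ are uniformly bounded on $[1/2,2]$.
So \eqref{eta} may be differentiated twice at $u=1$.
\end{proof}

\subsection{The tails and the conditioned tree}

\begin{proof}[Proof of Theorem \ref{thm-pa}]
Choose $\theta$ with $\Lambda'(\theta)=\ell$.
Lemmas \ref{limit} and \ref{smooth} give, as $\ell\to\infty$,
\begin{equation}\label{rate}
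\theta\sim e^{(y_*-\ell)/\alpha-1}\qquad\text{and}\qquad I(\ell)=\Lambda(\theta)-\theta\ell\sim\alpha\theta .
\end{equation}
In particular $\theta\to0$ and $\lambda:=n\theta\sim\lambda_x\to\infty$.

We treat both parameters together.
For the path length let $S_n:=P_n$ and $a:=b$, and let $\mathcal C$ be the sure event.
For the Wiener index let $S_n:=W_n/n$ and $a:=\tilde b$, and let $\mathcal C$ be the event that no branch is larger than $n/2$.
Put $Z:=\theta(S_n-n\ell)$, and let $\Q$ have density $e^{-Z}/\E[e^{-Z}]$ with respect to $\PP$.
Then $\Q(\mathcal C)=1-O(1/\lambda)$ and
\[
\PP(S_n\le n\ell)=\E[e^{-Z}]\;\E_\Q[e^Z\one_{Z\le0}].
\]
By Lemma \ref{laplace}, part (a) follows once we verify the assumptions of Lemma \ref{tauber} under $\Q$, with $s=\sqrt{\alpha\lambda}$.

For real $v$ let $\theta':=\theta(1+v/\sqrt\lambda)$. Lemmas \ref{laplace} and \ref{smooth} give
\[
\E_\Q[e^{-vZ/\sqrt\lambda}]\sim\exp\big(-n(\Lambda(\theta')-\Lambda(\theta)-(\theta'-\theta)\Lambda'(\theta))\big)\to e^{\alpha v^2/2}.
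\]
This proves asymptotic normality.

Let $k_1,k_2,\ldots$ be the branch sizes. By \eqref{gf}, for $\chi:\N\to[0,2]$,
\begin{equation}\label{ratio}
\E_\Q\Big[\prod_i\chi(k_i)\Bigm|\mathcal C\Big]=\frac{[z^{n-1}](1-\sum_k\chi(k)a_kz^k)^{-1/\beta}}{[z^{n-1}](1-a(z))^{-1/\beta}} .
\end{equation}
Suppose that $\chi(k)\ge1/2$ for $\sigma\le1$ and that $\delta_\chi:=\theta^{\alpha-1}\sum_k(\chi(k)-1)a_k$ is small in absolute value.
Since $\Delta_a=O(1/\lambda)$, Lemma \ref{coeff} shows that \eqref{ratio} equals
\begin{equation}\label{chi}
\exp\Big(\frac{\lambda\delta_\chi}{\theta^\alpha\mu_{\chi a}}+O(\lambda\delta_\chi^2+1)\Big).
\end{equation}
Fix $r\in(0,1/2]$, and let $N$ be the number of branches with $r\le\theta k_i\le2r$.
Take $\chi=1-\eps$ on this range and $\chi=1$ elsewhere, with a small constant $\eps$.
Then \eqref{chi} gives $\E_\Q[(1-\eps)^N\mid\mathcal C]\le Ce^{-c\lambda}$.
By Markov's inequality there is $c_r>0$ with
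\begin{equation}\label{many}
\Q(N\le c_r\lambda)=O(1/\lambda).
\end{equation}

Let $\hat X_k:=X_k$ for the path length and $\hat X_k:=X_k-\sigma R_k/\lambda$ for the Wiener index.
Given their sizes, the branches are independent under $\Q$.
A branch of size $k$ has the law of $T_k$ tilted by $e^{-\sigma\hat X_k}$, and it contributes $\sigma\hat X_k$ plus a constant to $Z$.
Choose two bounded open intervals at positive distance, each having positive probability for $X$.
By Lemma \ref{moments}, their probabilities for $\hat X_k$ under the tilted law are bounded below, uniformly for $r\le\sigma\le2r$ and large $n$.
Given $t_0$, choose $r$ so small that $2rt_0$ times the diameter of their union is at most $\pi$.
For two independent tilted copies and $|t|\le t_0$, the expectation of $1-\cos(t\sigma(\hat X_k-\hat X_k'))$ is then at least $ct^2$.
This expectation is one minus the squared modulus of the characteristic function of $\sigma\hat X_k$. Hence
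\begin{equation}\label{cf}
\big|\E_\Q[e^{itZ}\mid k_1,k_2,\ldots]\big|\le e^{-cNt^2}\qquad(|t|\le t_0).
\end{equation}
Together with \eqref{many}, this is the remaining assumption of Lemma \ref{tauber}.

For fixed $x$, \eqref{rate} gives $nI(\alpha\log n-x)\to\alpha\lambda_x$ as $n\to\infty$.
Let $x_j\to\infty$ be continuity points of the laws of $-X$ and $-Y$.
Applying (a) with $n_j$ growing sufficiently fast proves (b) along $(x_j)$.
The continuity points are dense, so (b) follows for all $x$ by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-shape}]
We keep the notation of the preceding proof.
Let $\mathcal A$ be an event determined by the branch sizes.
By \eqref{esseen}, \eqref{many} and \eqref{cf},
\[
\PP(\mathcal A\mid S_n\le n\ell)=\frac{\E_\Q[e^Z\one_{Z\le0}\one_{\mathcal A}]}{\E_\Q[e^Z\one_{Z\le0}]}\le C\,\Q(\mathcal A)+O(\lambda^{-1/2}).
\]
So it suffices to prove both limits under $\Q(\,\cdot\mid\mathcal C)$.

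Take $\chi\equiv\exp(\pm\eps\theta^{1-\alpha})$ in \eqref{chi}, with $\eps$ small and fixed. This gives
\[
\log\E_\Q\big[e^{\pm\eps\theta^{1-\alpha}D_n}\mid\mathcal C\big]=\pm\eps\lambda/m+O(\eps^2\lambda)+o(\lambda).
\]
By Chernoff's bound $\theta^{1-\alpha}D_n/\lambda\to1/m$.
Since $\lambda\theta^{\alpha-1}\sim n^{1-\alpha}e^{x+y_*-\alpha}$ by \eqref{rate}, this is the first limit.

Lemma \ref{coeff}, applied with $j=k-1$, shows that $a_k\asymp k^{\alpha-2}\sigma^{\alpha/\beta}e^{-\sigma}$ for $C\le\sigma\le\sqrt\lambda$.
Fix $u>0$ and take $\chi(k)=\one_{\sigma\le u\log\lambda}$.
Then $\delta_\chi=-\lambda^{-u+o(1)}$ and $\mu_{\chi a}\sim\mu_a$.
By \eqref{ratio} and Lemma \ref{coeff}, the probability $\Q(\theta J_n\le u\log\lambda\mid\mathcal C)$ tends to $0$ for $u<1$ and to $1$ for $u>1$.
\end{proof}

\section{Left tails for the random recursive tree}\label{sec-4}
In this section $\beta=0$. Then $\alpha=p_k=1$, and
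\[
(\log G)'(y)=G(y-1),\qquad(\log G_\theta)'(y)=\theta+G_\theta(y-1).
\]

\begin{lemma}\label{tower}
As $t\to\infty$ we have $L(e^t)=L(t)+1+o(1)$ and $L(t)=\log^*t+O(1)$.
For fixed $u,v>0$ we have $L(ut^v)=L(t)+o(1)$.
\end{lemma}

\begin{proof}
The function $G$ grows at least exponentially, so $(\log G)'\to\infty$. This gives $L(ut)=L(t)+o(1)$.
Further, $\log G(y+1)=\log G(1)+\int_0^yG$, and the integral is $o(G(y))$.
With $\delta=y^{-2}$ the integral is at least
\[
\tfrac\delta2G(y-\tfrac\delta2)\ge\tfrac\delta2e^{\delta G(y-2)/2}G(y-\delta).
\]
So $G(y-y^{-2})\le\log G(y+1)\le G(y)$ for large $y$. It follows that
\[
0\le L(e^t)-L(t)-1\le L(t)^{-2}\qquad\text{for large }t .
\]
These errors are summable under iteration of $t\mapsto e^t$, whence $L=\log^*+O(1)$.
Finally, $L(t^v)=L(v\log t)+1+o(1)=L(t)+o(1)$.
\end{proof}

\begin{lemma}\label{laplace0}
If $\lambda\to\infty$ and $\theta=\lambda/n\to0$, then $\log\E[e^{-\lambda X_n}]$ and $\log\E[e^{-\lambda Y_n}]$ are both equal to $\lambda(\log\lambda-L(\lambda)-1+o(1))$.
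\end{lemma}

\begin{proof}
We begin with a comparison principle. Let $0<d\le1$, $\eps\ge0$ and $\delta>0$.
Where it is positive, the function $\bar G(y):=G(y/d+\delta)-\eps$ satisfies $(\log\bar G)'(y)\ge\eps+\bar G(y-d)$.
Suppose that a positive function $H$ satisfies $H<\bar G$ on $[-1,0]$ and $(\log H)'(y)\le\eps+H(y-d)$ on $[0,y_1]$.
Then $H<\bar G$ on $[0,y_1]$, because $H/\bar G$ is nonincreasing up to a first point of equality.
We apply this to $G_\theta$ with $d=1$ and $\eps=\theta$, and argue in the same way from below.
By Lemma \ref{limit}, for each $\delta>0$ and small $\theta$,
\begin{equation}\label{sandwich}
G(y-\delta)\le G_\theta(y)\le G(y+\delta)\qquad\text{for all }y\ge0 .
\end{equation}
As $Y_n\le X_n$, we need a lower bound for the transform of $X_n$ and an upper bound for that of $Y_n$.

\emph{Lower bound.}
Choose $y$ with $\theta+G_\theta(y-1)=\lambda-\lambda^{4/5}$, and let $z=z_\theta(y)$.
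By \eqref{sandwich} and Lemma \ref{tower}, $y=L(\lambda)+1+o(1)$ and $G_\theta(y-2)\le\lambda^{1/3}$.
Under the probability weights $\theta f_kz^k/G_\theta(y)$, the variable $\sigma$ has mean $\lambda-\lambda^{4/5}$ and variance $G_\theta'(y-1)\le2\lambda^{4/3}$.
By Chebyshev's inequality, the indices with $\lambda-2\lambda^{4/5}\le\sigma\le\lambda$ have total weight at least $1/2$.
There are at most $n$ of them, so one satisfies $f_kz^k\ge G_\theta(y)/(2\lambda)\ge1/4$.
Now \eqref{mono} gives $f_nz^n\ge e^{-o(\lambda)}$, and \eqref{scaled} turns this into the lower bound.

\emph{Upper bound.}
With $z=z_\theta(y)$ let
\[
H(y):=\theta z\exp\Big(\sum_{k\le n/2}h_\lambda(k)f_k^\lambda\frac{z^k}k\Big).
\]
By \eqref{gf}, $H(y)\ge\theta\sum_{k\le n/2}f_k^\lambda z^k$.
Splitting the sum in the exponent at $\sigma=\sigma_0$ and using \eqref{perturb}, we get
\[
\log\frac{H(y)}{G_\theta(y)}\le\frac{\sigma_0C(\sigma_0)}\lambda G_\theta(y)+\frac{H(y)}{\sigma_0}.
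\]
On $(-\infty,0]$ the functions $G_\theta$ are uniformly bounded, and $H/G_\theta\to1$ as $y\to-\infty$.
If $\sigma_0$ and then $\lambda$ are large, the continuous function $H/G_\theta$ therefore cannot reach the value $2$ on this half-line.
Since $\sigma_0$ is arbitrary, $H\le(1+o(1))G_\theta$ there.

Let $d:=1-\lambda^{-1/2}$.
We have $h_\lambda(k)\le e^{-d\sigma}$ for $\sigma\le\sqrt\lambda$, and $h_\lambda(k)\le e^{-\sqrt\lambda/2}$ for $\sqrt\lambda<\sigma\le\lambda/2$. So
\[
(\log H)'(y)=\theta+\theta\sum_{k\le n/2}h_\lambda(k)f_k^\lambda z^k\le\theta+H(y-d)+e^{-\sqrt\lambda/2}H(y).
\]
Define $y_1$ by $H(y_1)=e^{\sqrt\lambda/4}$, and fix $\delta>0$.
The comparison principle applies with $\eps=\theta+e^{-\sqrt\lambda/4}$ and gives $H<\bar G$ on $[0,y_1]$.
By Lemma \ref{tower} this implies $y_1\ge L(\lambda)+1-\delta-o(1)$.
Thus $y_2:=L(\lambda)+1-3\delta$ lies below $y_1$, and
\begin{equation}\label{y2}
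(\log H)'(y_2)\le G(y_2/d-1+\delta)\le G(L(\lambda)-\delta)\le\lambda^{1/3}.
\end{equation}

Differentiating \eqref{gf} gives $(k-1)f_k^\lambda=\sum_{i<k}h_\lambda(i)f_i^\lambda f_{k-i}^\lambda$.
For $n/2<i<k\le n$ we have $h_\lambda(i)=h_\lambda(n-i)\le h_\lambda(k-i)$.
So the terms with $i\le n/2$ make up at least half of the sum, and
\[
\theta(k-1)f_k^\lambda z^k\le2(\log H)'(y)\max_{i\le n}f_i^\lambda z^i\qquad(k\le n).
\]
Consequently the maximum is attained at an index with $\sigma\le\theta+2(\log H)'(y)$.
For $y=0$ this bound is $O(1)$.
By \eqref{scaled} and \eqref{perturb} we conclude that $f_k^\lambda z_\theta(0)^k\le C$ for all $k\le n$.
For $y=y_2$, \eqref{y2} now gives
\[
e^{\lambda y_2}\lambda^{-\lambda}\,\E[e^{-\lambda Y_n}]=f_n^\lambda z_\theta(y_2)^n\le Ce^{3\lambda^{1/3}y_2}=e^{o(\lambda)} .
\]
As $\delta$ is arbitrary, this is the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rrt}(a)]
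Let $\lambda:=e^{x+L(x)+1}$.
By Lemma \ref{tower} and the assumptions, $\lambda\to\infty$, $\lambda/n\to0$ and $x=\log\lambda-L(\lambda)+o(1)$.
Let $\zeta$ be $X_n+x$ or $Y_n+x$. Lemma \ref{laplace0} gives
\[
\lambda^{-1}\log\E[e^{-u\lambda\zeta}]\to u\log u-u\qquad\text{for all }u>0 .
\]
Chernoff's bound with $u=1$ yields $\PP(\zeta\le0)\le e^{-\lambda(1+o(1))}$.
Now fix $u>1$. Since the limit is differentiable, $\zeta\to-\log u<0$ in probability under the measure tilted by $e^{-u\lambda\zeta}$.
Undoing the tilt gives $\PP(\zeta\le0)\ge e^{-\lambda(u+o(1))}$, and we let $u\downarrow1$.
The statement for $X$ and $Y$ follows by letting $n$ grow fast, as in the proof of Theorem \ref{thm-pa}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rrt}(b)]
Here $g(s)=s^{-s}\E[e^{-sX}]$.
Inverting the Laplace transforms in \eqref{dde}, and letting $\theta\to0$ in \eqref{mono}, we obtain
\begin{equation}\label{conv}
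sg(s)=\int_0^se^{-r}g(r)g(s-r)\,dr,\qquad g(s)\ge g(s-r)\,s^{-r}e^{-Cr}\quad(0\le r<s).
\end{equation}
Put $\lambda:=G(y)$ and $\nu:=G(y-1)$. By Lemma \ref{tower}, $\nu\to\infty$ and $\nu=\lambda^{o(1)}$.

\emph{The real transform.}
The probability density $g_y(s):=e^{sy}g(s)/G(y)$ has mean $\nu$ and variance $\nu G(y-2)=o(\nu^2)$.
So its mass on $[\nu/2,2\nu]$ tends to $1$.
Integrating the inequality in \eqref{conv} over an interval of length $1$ shows that $g_y\le C\nu$ on $[\nu/2,2\nu]$.
Since $G$ is entire, its differential equation holds in the complex plane. For the characteristic function of $g_{y+1}$ this gives
\[
\hat g_{y+1}(t)=\exp\Big(\lambda\int_0^\infty\frac{e^{its}-1}s\,g_y(s)\,ds\Big).
\]
For $|t|\le1/\nu$ we deduce $|\hat g_{y+1}(t)|\le e^{-c\lambda\nu t^2}$ and
\[
\hat g_{y+1}(t)=\exp\big(i\lambda t-\lambda\nu t^2/2+O(\lambda\nu^2|t|^3)\big).
\]
Let $|t|>1/\nu$. The points $s\in[\nu/2,2\nu]$ for which $ts$ is within $\nu^{-3}$ of $2\pi\mathbb Z$ have $g_y$-mass $O(1/\nu)$.
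So this interval contributes at least $c\lambda\nu^{-7}\ge\sqrt\lambda$ to $-\log|\hat g_{y+1}(t)|$.
On $(0,1)$ we have $\lambda g_y\ge1$ for large $y$, by Jensen's inequality, and this interval contributes at least $\log(1+|t|)-C$.
The latter bound also applies to $\hat g_y$.
Hence $|\hat g_y(t)\hat g_{y+1}(t)|\le Ce^{-\sqrt\lambda}(1+|t|)^{-2}$ for $|t|>1/\nu$.

By \eqref{conv}, $sg_{y+1}(s)=\lambda\,(g_y*g_{y+1})(s)$.
We apply Fourier inversion and substitute $t=v/\sqrt{\lambda\nu}$, noting that $\hat g_y(t)\to1$ for fixed $v$.
Dominated convergence gives $g_{y+1}(s)\sim(2\pi\lambda\nu)^{-1/2}$ for $s=\lambda+O(\sqrt\lambda)$.
Since $x+y=\log\lambda$, for $s=\lambda+v\sqrt\lambda$ with $v$ fixed we obtain
\begin{equation}\label{real}
\E[e^{-s(X+x)}]=G(y+1)\,g_{y+1}(s)\,e^{s\log(s/\lambda)-s}\sim\frac{G(y+1)}{\sqrt{2\pi\lambda\nu}}\,e^{-\lambda+v^2/2}.
\end{equation}
Let $Z:=\lambda(X+x)$. By \eqref{real}, $Z/\sqrt\lambda$ is asymptotically standard normal under the measure tilted by $e^{-Z}$.

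\emph{The characteristic function.}
By \citet{df}, $X$ has the law of
\[
UX'+(1-U)X''+U+U\log U+(1-U)\log(1-U),
\]
where $X',X''$ are copies of $X$, $U$ is uniform on $[0,1]$, and the three are independent.
This expression is strictly convex in $U$, so $X$ has no atoms.
Let $0<|t|\le t_0$ and $\varphi(s):=|\E[e^{-s(1-it)X}]|/\E[e^{-sX}]\le1$.
The fixed point equation gives
\begin{equation}\label{sub}
\varphi(s)\le\int_0^s\varphi(r)\varphi(s-r)\,\frac{e^{-r}g(r)g(s-r)}{sg(s)}\,dr .
\end{equation}
By \eqref{conv} the fraction is a probability density in $r$, and its mass on $\{\min(r,s-r)<1\}$ is at most $C\int_0^1s^{r-1}dr\le C/\log s$.
Choose $s_0\ge2$ such that this is at most $1/4$ for $s\ge s_0$.
Since $X$ has no atoms, compactness gives $c>0$, depending on $t_0$ but not on $t$, such that $\eps:=ct^2\le1$ and
\begin{equation}\label{decay}
\varphi(s)<e^{-\eps(1+s)}
\end{equation}
for $1\le s\le s_0$.
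If \eqref{decay} failed at a first point $s>s_0$, then \eqref{sub} would give
\[
\varphi(s)\le e^{-\eps(1+s)}\big(\tfrac14e^\eps+\tfrac34e^{-\eps}\big)<e^{-\eps(1+s)},
\]
a contradiction. So $\varphi(\lambda)\le e^{-c\lambda t^2}$.

Lemma \ref{tauber} now applies under the tilted measure and gives $\PP(X\le-x)\sim\E[e^{-Z}]/\sqrt{2\pi\lambda}$.
Inserting \eqref{real} with $v=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The event is $\{X_n\le-x\}$ with $x=t\alpha\log n-(1-t)\E[X]+o(1)$.
We apply Theorem \ref{thm-pa}(a) if $\beta>0$.
If $\beta=0$, we apply Theorem \ref{thm-rrt}(a) and use $L(x)+1=L(n)+o(1)$ from Lemma \ref{tower}.
The argument for $W_n$ is the same, since $\E[Y_n]\to\E[Y]$ by Lemma \ref{moments}.
\end{proof}

\end{document}
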